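# Cube-root complexity of a proximal active set method for linear programs with well-scaled solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** We develop a proximal active set method for standard-form linear programs with $n$ variables and a constraint matrix of full row rank, and we bound its cost in exact arithmetic. Let $t$ be the sum of the primal solution and the dual slack in a strictly complementary pair. Given bounds $M\ge\max_j t_j$ and $H\ge\sum_j 1/t_j$, put $\kappa=4MH$. The method finds the optimal partition, and hence the exact solution of a nondegenerate problem, using $O(\log^2\kappa)$ Cholesky factorizations, $\tilde O(\kappa^{1/3})$ solves, and $\tilde O(\kappa^{2/3})$ rank-one modifications. Suppose next that the matrix is fixed, with columns of norm at most one, and that the right side and the cost receive Gaussian noise of standard deviation $\nu$. Outside an event of probability $\theta$, a solvable problem is then solved exactly with $\tilde O((nM_*/(\nu\theta))^{1/3})$ solves, where $M_*=\max\{\nu,\|t\|_\infty\}$. For fixed $\theta$, this improves the $\sqrt n$ bound of barrier methods when $M_*/\nu$ is polynomially smaller than $\sqrt n$. A variant, whose cost also depends on the norms of the matrix and the dual solution, limits the number of nonoptimal columns in every factored matrix.

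**Keywords** Linear programming · Proximal method · Active set · Smoothed analysis · Cholesky update · Column dropping

**Mathematics Subject Classification** 90C05 · 90C06 · 65Y20

## 1 Introduction

We develop a proximal active set method for the linear program (LP)

$$\min\ c^{\mathsf T}x\quad\text{subject to}\quad Ax=b,\quad x\ge0. \tag{1}$$

When the solution is well scaled, the number of linear systems to be solved grows like the cube root of the number of variables. Throughout, $A$ is an $m$ by $n$ matrix of rank $m$, with $n\ge4$, and arithmetic is exact.

If (1) has a solution, then it has a strictly complementary one [14]. That is, there are optimal $x^*$ and $\lambda^*$, with slack $s^*=c-A^{\mathsf T}\lambda^*$, for which $t=x^*+s^*>0$. The set $F^*=\{j:x_j^*>0\}$ and its complement form the optimal partition. For a primal and dual nondegenerate problem, $F^*$ is the optimal basis. We measure the scaling of the solution by

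$$\kappa=4MH,\qquad M\ge\max_jt_j,\qquad H\ge\sum_j1/t_j. \tag{2}$$

We always have $\kappa\ge4n\ge16$. With equality in both bounds, $\kappa/(4n)$ is the ratio of the largest $t_j$ to the harmonic mean of the $t_j$.

Our starting point is the proximal implementation of the LP Dual Active Set Algorithm (LP DASA) by Davis and Hager [12]. It splits the columns into a free set and a bound set, adds a quadratic term whose weight decreases geometrically, and maintains a Cholesky factor by updates and downdates [11]. In their experiments it uses about as many factorizations as a barrier code, and usually far fewer solves than a simplex code. Their theory gives convergence but does not bound these counts. We ask whether a method built from these ingredients can be provably economical in all three operations.

For any $T$ between $\kappa^{1/3}$ and $\kappa^{1/2}$, our method finds $F^*$ with

$$O(\log^2\kappa)\ \text{factorizations},\qquad \tilde O(T)\ \text{solves},\qquad \tilde O(\kappa/T)\ \text{rank-one modifications}. \tag{3}$$

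No condition number of $A$ appears. The method is not LP DASA itself: it gives each variable its own proximal weight, treats signs by a smooth penalty, and uses momentum in place of a line search.

Random perturbation of $b$ and $c$ makes $H$ nearly linear in $n$ for every $A$ with bounded columns. Thus (3) gives a smoothed bound of $\tilde O(n^{1/3})$ solves whenever the largest $t_j$ exceeds the noise level by at most a polylogarithmic factor. The matrix is not perturbed, so its sparsity is preserved.

We briefly compare (3) with earlier bounds. Barrier methods need order $\sqrt n$ iterations, times a logarithmic factor, to reach the optimal partition [20,25]. Partial updating replaces their factorizations by order $n$ rank-one modifications, times the same factor [15,23]. Lee and Sidford [16] replace $\sqrt n$ by $\sqrt m$, which does not change the order when $m$ and $n$ are comparable. The factor $\sqrt n$ persists in the smoothed analyses [13,21] and in the average-case analysis [2] of Todd's model [22], all of which have a random matrix. Xiong [24] bounds the work of a first-order method on random matrices through a related disparity ratio of $t$. Running times near that of a dense matrix product [10,26] concern a different measure of cost, which we do not improve.

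The exponent $1/3$ is known for approximate maximum flow [8] and for regression problems [1,5,7], where [1] also combines it with low-rank updating. Exact algorithms with fewer than $\sqrt n$ iterations are known for special classes, such as unit-capacity flows [3]. We are not aware of an earlier cube-root bound for the exact solution of well-scaled LPs with a general matrix.

Several of our tools are borrowed. The inner iteration adapts Monteiro–Svaiter acceleration [18] in its ball-constrained form [5], with the damped momentum of [4]. As in [6], the gradient is evaluated along an averaged sequence and the remaining monotone operator along a second sequence. The penalty is a shifted inverse barrier (compare [19]), and repeated column rescaling is in the spirit of Chubanov [9]. The new ingredient is a potential for the free set and the scaling. It keeps the solution of every scaled subproblem within Euclidean distance $O(\sqrt\kappa)$ of the origin, which is what makes acceleration effective.

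Section 2 gives the outer iteration, and Sect. 3 solves its subproblems and proves (3). Section 4 drops columns from the factored matrices. Section 5 treats random data.

### 1.1 Notation

The Euclidean norm and the associated matrix norm are denoted $\|\cdot\|$. Column $j$ of $A$ is $a_j$, and $A_F$ consists of the columns indexed by $F$. The complement of the free set $F$ is the bound set $B$. We write $\xi_+=\max\{\xi,0\}$ and use $\triangle$ for symmetric difference. Constants in $O(\cdot)$ are absolute unless stated otherwise, and $\tilde O(\cdot)$ hides a fixed power of $\log\kappa$. A *solve* is one forward and back substitution with a Cholesky factor. We fix

$$K=2^{14},\qquad \ell=64\log\kappa,\qquad L=\kappa^{10},\qquad \eta=\kappa^{-5}.$$

## 2 The proximal update

Until Sect. 5, we assume that (1) has a solution and that $M$ and $H$ are given. After dividing $b$ and $c$ by $4M$, we have

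$$t_j\le\tfrac14,\qquad \sum_j1/t_j\le\kappa. \tag{4}$$

A *state* $(F,\beta,\epsilon)$ consists of a free set, a positive scaling vector, and a positive proximal parameter. Given a pair $(x,s)$, define

$$(q_j,r_j)=\begin{cases}(x_j,s_j)&\text{if }j\in F,\\ (s_j,x_j)&\text{if }j\in B,\end{cases}\qquad v_j=\frac{q_j}{\beta_j},\qquad p_j=\frac{\beta_jr_j}{\epsilon}.$$

Let $\mathcal A$ be the affine space of pairs $(v,p)$ that arise from $Ax=b$ and $s=c-A^{\mathsf T}\lambda$, with no sign constraints. Since the null space of $A$ is orthogonal to its row space,

$$(v-v')^{\mathsf T}(p-p')=0\quad\text{for all }(v,p),(v',p')\in\mathcal A. \tag{5}$$

Let $(q^*,r^*)$ and $(u,\pi)$ be the values of $(q,r)$ and $(v,p)$ at $(x^*,s^*)$. Then $u,\pi\ge0$ and $u^{\mathsf T}\pi=0$. Moreover, $r_j^*=t_j$ for $j\in F\triangle F^*$, and $r_j^*=0$ otherwise. Our potential is

$$\Psi(F,\beta,\epsilon)=\sum_j\Big(\frac{q_j^*}{\beta_j^2}+\frac{\beta_jr_j^*}{\epsilon}\Big)=\sum_j\Big(\frac{u_j}{\beta_j}+\pi_j\Big).$$

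A state is *admissible* if $\epsilon^{1/3}\le\beta_j\le1$ for all $j$ and $\Psi\le K\kappa$.

**Lemma 1** *In an admissible state,*

$$\sum_j1/\beta_j\le128\kappa\qquad\text{and}\qquad |F\triangle F^*|\le128\kappa\,\epsilon^{1/3}.$$

*Proof* Since $\beta_j^{-2}\le\beta_j/\epsilon$, we have $\sum_jt_j/\beta_j^2\le K\kappa$. The Schwarz inequality and (4) give $(\sum_j1/\beta_j)^2\le K\kappa^2$. Similarly, $\sum_{j\in F\triangle F^*}t_j\le\epsilon^{2/3}K\kappa$, so $|F\triangle F^*|^2\le\epsilon^{2/3}K\kappa^2$. □

### 2.1 The subproblem

Let $\varphi$ be the twice continuously differentiable function determined by

$$\varphi(\xi)=\frac1{\xi+1/16}\quad(\xi\ge0),\qquad \varphi''(\xi)=2^{13}\min\{e^{-\ell\xi},\kappa^4\}\quad(\xi\le0).$$

It is positive, decreasing and convex, and $\log\varphi''$ is $\ell$-Lipschitz. We use three further properties:

$$-\varphi'(\xi)\ge(\xi_++\tfrac1{16})^{-2},\qquad \varphi(\xi)\ge2K\kappa\,(-\xi-\tfrac1{16}),\qquad \varphi''(\xi)\le\ell^2\varphi(\xi). \tag{6}$$

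The first follows from convexity. The second holds because $-\varphi'(-1/16)\ge2^{13}(\kappa^4-1)/\ell\ge2K\kappa$ for $\kappa\ge16$. For the third,

$$\varphi(\xi)=\int_0^\infty z\,\varphi''(\xi+z)\,dz\ge\varphi''(\xi)\int_0^\infty ze^{-\ell z}\,dz.$$

Put $f_j=\varphi/\beta_j$ and $f(v)=\sum_jf_j(v_j)$. In an admissible state, Lemma 1 gives

$$f(0)\le K\kappa/8,\qquad \|\nabla f(0)\|\le L,\qquad f_j''\le L. \tag{7}$$

The subproblem is to find

$$(v^\circ,p^\circ)\in\mathcal A\quad\text{with}\quad p^\circ+\nabla f(v^\circ)+v^\circ=0. \tag{8}$$

In the original variables, (8) describes the saddle point of the regularized Lagrangian

$$c_F^{\mathsf T}x_F+\lambda^{\mathsf T}(b-A_Fx_F)+\epsilon\sum_{j\in F}\psi_j(x_j)-\epsilon\sum_{j\in B}\psi_j(c_j-a_j^{\mathsf T}\lambda),$$

where $\psi_j(z)=z^2/(2\beta_j^2)+f_j(z/\beta_j)$.

The space $\mathcal A$ has dimension $n$ and satisfies (5), so it is the graph of a maximal monotone operator. Adding a strongly monotone Lipschitz map to such an operator produces an operator with exactly one zero, by Minty's theorem [17]. Hence (8) has a unique solution. We denote the Bregman distance to it by

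$$\Phi(w)=f(w)-f(v^\circ)-\nabla f(v^\circ)^{\mathsf T}(w-v^\circ).$$

**Lemma 2** *Suppose that the state is admissible, and put $\beta_j^\circ=\beta_j((v_j^\circ)_++1/16)$. Then*

$$\Psi(F,\beta^\circ,\epsilon/2)+f(v^\circ)+\|v^\circ\|^2\le0.6K\kappa\qquad\text{and}\qquad\Phi(0)\le K\kappa.$$

*Proof* Let $g=-\nabla f(v^\circ)\ge0$, so that $p^\circ=g-v^\circ$. Applying (5) to $(v^\circ,p^\circ)$ and $(u,\pi)$ gives

$$g^{\mathsf T}v^\circ=g^{\mathsf T}u+\pi^{\mathsf T}v^\circ+\|v^\circ\|^2-u^{\mathsf T}v^\circ. \tag{9}$$

Since $f$ is decreasing and convex,

$$f(0)\ge f(u/2)\ge f(v^\circ)+g^{\mathsf T}v^\circ-\tfrac12g^{\mathsf T}u.$$

We substitute (9) and use $2u^{\mathsf T}v^\circ\le\|u\|^2+\|v^\circ\|^2$ to obtain

$$g^{\mathsf T}u+2\pi^{\mathsf T}v^\circ+2f(v^\circ)+\|v^\circ\|^2\le2f(0)+\|u\|^2. \tag{10}$$

Next, for every real $\xi$,

$$2\pi_j\xi_+\le2\pi_j\xi+\pi_j/8+f_j(\xi). \tag{11}$$

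This is immediate for $\xi\ge-1/16$. For smaller $\xi$, it follows from the second inequality in (6), because $\pi_j\le K\kappa$ and $\beta_j\le1$. By (11) and the first inequality in (6),

$$\begin{aligned}\Psi(F,\beta^\circ,\epsilon/2)&=\sum_j\Big[\frac{u_j}{\beta_j((v_j^\circ)_++1/16)^2}+2\pi_j\big((v_j^\circ)_++\tfrac1{16}\big)\Big]\\&\le g^{\mathsf T}u+2\pi^{\mathsf T}v^\circ+f(v^\circ)+\tfrac14\sum_j\pi_j.\end{aligned}$$

Together with (10), this yields

$$\Psi(F,\beta^\circ,\epsilon/2)+f(v^\circ)+\|v^\circ\|^2\le2f(0)+\|u\|^2+\tfrac14\sum_j\pi_j. \tag{12}$$

By (4), $u_j^2\le u_j/(4\beta_j)$. The right side of (12) is therefore at most $2f(0)+\Psi(F,\beta,\epsilon)/4\le K\kappa/2$.

Finally, (9) gives $g^{\mathsf T}v^\circ\ge\pi^{\mathsf T}v^\circ-\|u\|^2/4$, while (11) gives $-\pi^{\mathsf T}v^\circ\le\frac1{16}\sum_j\pi_j+\frac12f(v^\circ)$. Hence

$$\Phi(0)=f(0)-f(v^\circ)-g^{\mathsf T}v^\circ\le f(0)+\tfrac1{16}\sum_j\pi_j+\tfrac14\|u\|^2\le\tfrac3{16}K\kappa.\qquad\square$$

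The slack in these constants is used in Sect. 4.

### 2.2 Convergence to the optimal partition

Algorithm 1 takes its new scaling from an approximate solution of (8). An index changes sides when its scale falls below $\epsilon^{1/3}$.

> **Algorithm 1** Proximal active set update
>
> Set $F=\emptyset$, $\beta=(1,\dots,1)$, and $\epsilon=1$. Repeat the following $k_0=\lfloor3\log_2(128\kappa)\rfloor+1$ times.
>
> 1. Compute $v$ with $\|v-v^\circ\|\le1/128$.
> 2. Replace $\epsilon$ by $\epsilon/2$, and each $\beta_j$ by $\beta_j((v_j)_++1/16)$.
> 3. For each $j$ with $\beta_j^3<\epsilon$, move $j$ from $F$ to $B$ or from $B$ to $F$, and replace $\beta_j$ by $\sqrt{\epsilon/\beta_j}$.
> 4. Replace each $\beta_j$ by $\min\{\beta_j,1\}$.

**Theorem 1** *If (4) holds, then the state is admissible initially and after each iteration of Algorithm 1. After $k$ iterations, $|F\triangle F^*|\le128\kappa\,2^{-k/3}$. In particular, the final free set is $F^*$.*

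*Proof* Initially, $\Psi=\sum_jt_j\le\kappa$. Suppose that an iteration starts in an admissible state. The scales produced in step 2 lie between $\frac78\beta_j^\circ$ and $\frac98\beta_j^\circ$. By Lemma 2, the potential after step 2 is at most $\frac43(0.6K\kappa)=0.8K\kappa$.

Moving $j$ in step 3 interchanges $q_j^*$ and $r_j^*$. In terms of the values before the move, the new contribution of $j$ to $\Psi$ is

$$\frac{\beta_jr_j^*}{\epsilon}+\frac{q_j^*}{\sqrt{\epsilon\beta_j}}.$$

Because $\beta_j^3<\epsilon$, this does not exceed the old contribution, and the new scale exceeds $\epsilon^{1/3}$.

Step 4 raises $\Psi$ by at most $\sum_jt_j\le\kappa$. Thus the new state is admissible, and Lemma 1 gives the remaining claims. □

## 3 An accelerated iteration for the subproblem

We now implement step 1 in an admissible state. Fix $T$ with $\kappa^{1/3}\le T\le\kappa^{1/2}$.

For a point $y$, let $f^y$ be the separable, twice continuously differentiable function whose $j$-th term equals $f_j$ on $[y_j-1/\ell,\,y_j+1/\ell]$ and is quadratic on each side of this interval. Its $j$-th second derivative is everywhere within a factor $e$ of $f_j''(y_j)$.

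> **Algorithm 2** Accelerated proximal iteration
>
> Set $w=0$, and find $(v,p)\in\mathcal A$ with $\|p+Lv\|\le1$. Repeat the following until $\lceil10T\log\kappa\rceil$ steps have been taken with $\tau=T$, and then return $v$.
>
> 1. Set $y=w+(v-w)/T$.
> 2. For $\tau=T,2T,4T,\dots$, find $(v+d,p')\in\mathcal A$ such that
> $$\|p'+G(d)\|\le\eta,\qquad G(d)=\nabla f^y(y+d/T)+v+\tau d. \tag{13}$$
> Accept the first $\tau$ for which $\|d\|\le T/\ell$.
> 3. Replace $(v,p)$ by $(v+d,p')$, and then replace $w$ by $w+(v-w)/\tau$.

A step is *full* if $\tau=T$ and *short* otherwise. Full steps contract the energy

$$E=\Phi(w)+\tfrac12\|v-v^\circ\|^2,$$

while each short step removes a definite amount of it.

### 3.1 The number of steps

**Lemma 3** *In an admissible state, Algorithm 2 takes $O(T\log^2\kappa)$ steps and returns $v$ with $\|v-v^\circ\|\le1/128$. Throughout, $E\le6K\kappa$, the norms of $v$, $w$ and $y$ are $O(\sqrt\kappa)$, and both $\tau$ and $\Gamma=\|p+\nabla f(y)+v\|$ are at most $\kappa^{O(1)}$.*

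*Proof* We first examine the search for $\tau$. Let $d_\tau$ solve (13) with zero residual. It exists and is unique for the same reason as $v^\circ$. Since $G$ is strongly monotone with modulus $\tau$, (5) implies

$$\|d_\tau\|\le\Gamma/\tau,\qquad\|d-d_\tau\|\le\eta/\tau. \tag{14}$$

Hence the search terminates.

The map $G(d)-\tau d$ is monotone and independent of $\tau$. Therefore (5) also gives $(\tau d_\tau-\frac\tau2d_{\tau/2})^{\mathsf T}(d_\tau-d_{\tau/2})\le0$. By the Schwarz inequality,

$$(2\|d_\tau\|-\|d_{\tau/2}\|)(\|d_\tau\|-\|d_{\tau/2}\|)\le0,$$

so $\|d_\tau\|\ge\|d_{\tau/2}\|/2$. In a short step, the value $\tau/2$ was rejected. Since $\eta\le T/(12\ell)$, it follows from (14) that

$$\|d\|\ge T/(2\ell)-2\eta\ge T/(3\ell)\quad\text{in a short step}. \tag{15}$$

Next we bound the initial energy. By (7) and (8), $\|p^\circ\|\le L+(L+1)\|v^\circ\|$. At the starting point, (5) gives

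$$\|v-v^\circ\|\le\|v^\circ\|+(\|p^\circ\|+1)/L\le3\|v^\circ\|+2.$$

By Lemma 2, the initial energy is at most $6K\kappa$.

Now consider an accepted step, and mark the new values with a plus sign. Put

$$\hat w=y+d/T=w+(v^+-w)/T,\qquad z=v-v^\circ,\qquad z^+=v^+-v^\circ.$$

The acceptance test ensures that $\nabla f^y(\hat w)=\nabla f(\hat w)$. Thus

$$p^++\nabla f(\hat w)+v^++(\tau-1)d=\rho,\qquad\|\rho\|\le\eta. \tag{16}$$

Subtract (8), take the inner product with $z^+$, and use (5). This yields

$$\begin{aligned}\nabla\Phi(\hat w)^{\mathsf T}z^+&=\rho^{\mathsf T}z^+-\|z^+\|^2-(\tau-1)d^{\mathsf T}z^+\\&\le\frac{\eta^2}2-\frac\tau2\|z^+\|^2+\frac{\tau-1}2\big(\|z\|^2-\|d\|^2\big).\end{aligned} \tag{17}$$

Evaluate the tangent inequality for $\Phi$ at $\hat w$ at the two points $w$ and $v^\circ$, and combine the results with weights $1-1/T$ and $1/T$. Since $\Phi(v^\circ)=0$,

$$\Phi(\hat w)\le(1-1/T)\Phi(w)+\nabla\Phi(\hat w)^{\mathsf T}z^+/T.$$

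Also, $w^+=(1-T/\tau)w+(T/\tau)\hat w$, so convexity gives

$$\Phi(w^+)\le(1-1/\tau)\Phi(w)+\nabla\Phi(\hat w)^{\mathsf T}z^+/\tau.$$

With (17) and $\tau\ge2$, we obtain

$$E^+\le\Big(1-\frac1\tau\Big)E+\frac{\eta^2}{2\tau}-\frac14\|d\|^2. \tag{18}$$

Consequently, $E\le6K\kappa$ throughout, and $\|v\|=O(\sqrt\kappa)$. The same norm bound holds for $w$, $y$ and $\hat w$, which are convex combinations of $0$ and the iterates $v$.

The quantity $(E-\eta^2/2)_+$ never increases, and a full step multiplies it by at most $1-1/T$. At termination, $E\le6K\kappa^{-9}+\eta^2/2\le2^{-15}$, which gives the required accuracy.

By (15) and (18), a short step lowers $E$ by at least $T^2/(48\ell^2)$. The full steps together raise it by at most 1. Hence the number of short steps is $O(\kappa\ell^2/T^2)$, which is $O(T\ell^2)$ because $T^3\ge\kappa$.

It remains to bound $\Gamma$ and $\tau$. Initially, $\Gamma=O(L\sqrt\kappa)$. By (14) and (16),

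$$\Gamma^+\le\eta+\tau\|d\|+L\|y^+-\hat w\|\le\Gamma+O(L\sqrt\kappa).$$

Thus $\Gamma\le\kappa^{O(1)}$ at every step. By (14), any $\tau\ge\ell(\Gamma+\eta)/T$ passes the acceptance test, so $\tau\le\kappa^{O(1)}$. □

### 3.2 Solves, updates, and downdates

Call an index $j$ *heavy* at $y$ if $f_j''(y_j)>T^2$. Define a diagonal matrix $W$ by

$$W_j=\begin{cases}4\big(\tau+f_j''(y_j)/T\big)&\text{if }j\text{ is heavy},\\4\tau&\text{otherwise}.\end{cases}$$

The map $G$ is separable, and $W_j/12\le G_j'\le W_j$ everywhere. Write $\|\rho\|_*=\|W^{-1/2}\rho\|$.

We solve (13) by successive corrections, starting from $d=0$ and $p'=p$. If the current residual is $\rho=p'+G(d)$, a correction is a direction $(\Delta v,\Delta p)$ parallel to $\mathcal A$ such that

$$\chi=\Delta p+W\Delta v+\rho\quad\text{satisfies}\quad\|\chi\|_*\le\|\rho\|_*/48. \tag{19}$$

**Lemma 4** *In an admissible state, each instance of (13) is solved by $O(\log\kappa)$ corrections. At each step of Algorithm 2, the number of heavy indices is $O(\kappa\ell^2/T^2)$.*

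*Proof* By (5), $\Delta v^{\mathsf T}W\Delta v=\Delta v^{\mathsf T}(\chi-\rho)$, and so $\|W\Delta v\|_*\le\|\chi-\rho\|_*$. The new residual is

$$\chi+G(d+\Delta v)-G(d)-W\Delta v.$$

Its $*$-norm is at most $\|\chi\|_*+\frac{11}{12}\|\chi-\rho\|_*\le\frac{23}{24}\|\rho\|_*$. The initial residual has Euclidean norm $\Gamma\le\kappa^{O(1)}$, and $1\le W_j\le\kappa^{O(1)}$. This proves the first claim.

We divide the heavy indices into three classes.

1. Suppose that $|y_j-w_j|>1/\ell$. Since $\|y-w\|=O(\sqrt\kappa/T)$, there are $O(\kappa\ell^2/T^2)$ such indices.

2. Suppose that $|y_j-w_j|\le1/\ell<|w_j-v_j^\circ|$. Then $f_j''\ge T^2/e^2$ within distance $1/\ell$ of $w_j$. The $j$-th term of $\Phi(w)$ is
$$\int_{v_j^\circ}^{w_j}(w_j-\xi)f_j''(\xi)\,d\xi\ge\frac{T^2}{2e^2\ell^2}.$$
All terms of $\Phi(w)$ are nonnegative and their sum is at most $6K\kappa$, so the same count applies.

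3. For the remaining heavy indices, $|y_j-v_j^\circ|\le2/\ell$. By (6), $f_j(v_j^\circ)\ge T^2/(e\ell)^2$. Since $f(v^\circ)\le K\kappa$, the same count applies again. □

A correction with $\chi=0$ costs one solve. In the original variables, $\Delta p+W\Delta v=-\rho$ reads $\Delta x=-D\Delta s+\zeta$, where $\zeta$ is a known diagonal scaling of $\rho$ and $D$ is diagonal, with

$$D_j=\frac{\beta_j^2}{\epsilon W_j}\quad(j\in F),\qquad D_j=\frac{\epsilon W_j}{\beta_j^2}\quad(j\in B). \tag{20}$$

Since $\Delta s=-A^{\mathsf T}\Delta\lambda$ and $A\Delta x=0$, the correction is determined by

$$ADA^{\mathsf T}\Delta\lambda=-A\zeta.$$

The starting point of Algorithm 2 comes from one system of the same form, with $W=LI$.

**Theorem 2** *Suppose that $A$ has full row rank, that (1) has a solution, and that $M$ and $H$ satisfying (2) are given. For $\kappa^{1/3}\le T\le\kappa^{1/2}$, Algorithms 1 and 2 find $F^*$ using $O(\log^2\kappa)$ Cholesky factorizations, $O(T\log^5\kappa)$ solves, and $O((\kappa/T)\log^6\kappa)$ rank-one updates and downdates. Every factored matrix has the form $ADA^{\mathsf T}$, with $D$ positive and diagonal. The remaining work per solve is $O(1)$ products with $A$ or $A^{\mathsf T}$ and $O(n)$ scalar operations, including elementary function evaluations.*

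*Proof* Correctness follows from Theorem 1 and Lemma 3. There are $O(\log\kappa)$ outer iterations, each with $O(T\log^2\kappa)$ steps. A step tries $O(\log\kappa)$ values of $\tau$, and each trial uses $O(\log\kappa)$ corrections. This gives the number of solves.

Within an outer iteration, only $O(\log\kappa)$ distinct values of $\tau$ occur. For each of them, factor and store the matrix corresponding to $W=4\tau I$. By (20), the matrix needed in a trial differs from the stored one by a multiple of $a_ja_j^{\mathsf T}$ for each heavy $j$. Apply these modifications before the trial and undo them afterwards. There are $O(T\log^4\kappa)$ trials in all, so Lemma 4 gives the number of modifications. □

For a nondegenerate problem, the exact solution now follows from $A_{F^*}x_{F^*}=b$ and $A_{F^*}^{\mathsf T}\lambda=c_{F^*}$.

*Remark 1* For a degenerate problem, further iterations give a solution to any desired accuracy. For $i\ge k_0$, let $\beta^i$ be the scaling after $i$ iterations, and let $(q^i,r^i)$ correspond to the next output of Algorithm 2. The free set remains $F^*$. By (6) and Lemma 2, $v_j^\circ\ge-1/16-0.3$, and hence $q^i\ge\beta^{i+1}-\beta^i/2$. For $k\ge k_0$,

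$$\sum_{i=k}^{2k}2^iq^i\ge2^{2k}\beta^{2k+1}-2^{k-1}\beta^k>0.$$

Lemma 3 gives $\|p\|\le\kappa^{O(1)}$, so $\|r^i\|\le2^{-2i/3}\kappa^{O(1)}$. The average with weights proportional to $2^i$ therefore satisfies the primal and dual equations, has $q>0$, and has $\|r\|\le2^{-2k/3}\kappa^{O(1)}$.

## 4 Column dropping

An advantage of LP DASA is that it factors $A_FA_F^{\mathsf T}+\sigma I$, which can be much sparser than $AA^{\mathsf T}$. The matrices in Theorem 2 involve every column. We now add a proximal term in $\lambda$, which allows columns of small weight to be omitted. The quantities in the next statement refer to the problem before the scaling (4).

**Theorem 3** *In addition to the assumptions of Theorem 2, let $0<h\le M$ and suppose that*

$$\kappa\ge\big(\|A\|\,\|\lambda^*\|/h\big)^2, \tag{21}$$

*as can be arranged by increasing $M$. Then $F^*$ can be found within the bounds of Theorem 2, with one more factor $\log\kappa$ in the number of solves, while every factored or modified matrix has the form*

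$$A_JD_JA_J^{\mathsf T}+\sigma I,\qquad\sigma>0,\qquad|J\setminus F^*|=O(hH+\kappa/T).$$

*Proof* Scale the data as in (4), and put $\bar h=h/(4M)$ and $\delta=\|A\|/\bar h$. Then $\bar h\kappa=hH$, and (21) becomes $\delta^2\|\lambda^*\|^2\le\kappa$.

Remove the requirement $Ax=b$ from the definition of $\mathcal A$. Append the $m$ components $\delta\lambda$ to $v$, and the $m$ components $(Ax-b)/(\epsilon\delta)$ to $p$. The new space has dimension $n+m$. It still satisfies (5), because $\Delta x^{\mathsf T}\Delta s+\Delta\lambda^{\mathsf T}A\Delta x=0$.

We leave $\Psi$ unchanged and let $f$ be independent of the new components. The new components of $\pi$ vanish, and those of $u$ add at most $\kappa$ to $\|u\|^2$. This is the only change in the proof of Lemma 2, whose stated bounds remain valid. Theorem 1 and Lemmas 3 and 4 then hold as before. The new indices are never heavy.

An exact correction now requires a system with the matrix

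$$N=ADA^{\mathsf T}+\sigma I,\qquad\sigma=4\tau\epsilon\delta^2.$$

Define

$$J=\{j:D_j>\sigma/\|A\|^2\}=\{j:D_j>4\tau\epsilon/\bar h^2\},\qquad P=A_JD_JA_J^{\mathsf T}+\sigma I.$$

The omitted columns contribute at most $\sigma I$, so $P\preceq N\preceq2P$. Richardson iteration preconditioned by $2P$ therefore halves the error in the $N$-norm at each solve.

For an approximate $\Delta\lambda$, set $\Delta x=DA^{\mathsf T}\Delta\lambda+\zeta$. The resulting direction is parallel to $\mathcal A$. The first $n$ components of $\chi$ in (19) vanish, and the others form the residual of the system in $N$, divided by $\epsilon\delta$. The numbers $\epsilon$, $\beta_j$ and $W_j$, and their reciprocals, are at most $\kappa^{O(1)}$, while $\|A\|/\delta\le1$. Hence $N$ has condition number $\kappa^{O(1)}$, and $\|\chi\|_*\le\kappa^{O(1)}\|\rho\|_*$ at $\Delta\lambda=0$. It follows that $O(\log\kappa)$ solves with $P$ achieve (19).

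To start Algorithm 2, apply the same corrections to $p+Lv=0$, with $W=LI$, from $x=0$ and $\lambda=0$. The initial residual is at most $\kappa^{O(1)}$, because $b=Ax^*$ and $c=A^{\mathsf T}\lambda^*+s^*$. The matrix used here corresponds to $\tau=L/4\ge T$, with no heavy indices.

It remains to count $J\setminus F^*$. There are $O(\kappa\ell^2/T^2)=O(\kappa/T)$ heavy indices. By (20), a bound index that is not heavy belongs to $J$ only if $\beta_j<\bar h$. By Lemma 1, there are at most $128\bar h\kappa$ of these.

Finally, let $S=(J\cap F)\setminus F^*$. For $j\in S$, (20) and $W_j\ge4\tau$ give $\beta_j>4\tau\epsilon/\bar h$. Since $r_j^*=t_j$ on $S$ and $\Psi\le K\kappa$, we have $\sum_{j\in S}t_j\le K\kappa\bar h/(4T)$. The Schwarz inequality and (4) yield

$$|S|\le64\kappa\sqrt{\bar h/T}\le32(\bar h\kappa+\kappa/T).$$

These counts also cover the stored matrices and those that occur during a sequence of modifications, since only heavy columns are modified. □

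For example, suppose that $\|t\|_\infty=\tilde O(1)$, $H=\tilde O(n)$, and $\|A\|\|\lambda^*\|=\tilde O(\sqrt n)$. With $h=n^{-1/7}$ and $T=\kappa^{1/3}$, Theorem 3 gives $\tilde O(n^{3/7})$ solves, and no factored matrix contains more than $\tilde O(n^{6/7})$ nonoptimal columns.

## 5 Random data and comparisons

Fix $A$, with $\|a_j\|\le1$ for all $j$, and fix vectors $\bar b$ and $\bar c$. Let $b$ and $c$ be obtained by adding independent $N(0,\nu^2)$ noise to their components. Almost surely, no basis has a zero basic value or a zero nonbasic reduced cost. Hence a solvable instance has a unique, nondegenerate solution. The next lemma uses a standard anti-concentration argument (compare [21]).

**Lemma 5** *Let $0<\theta<1$. With probability at least $1-\theta$, either (1) has no solution or*

$$\sum_j\frac1{t_j}\le H_\theta:=\frac{2n}{\theta\nu}\Big(1+\log\frac{2n}\theta\Big).$$

*Proof* All events and sums below are restricted to solvable, nondegenerate instances. Fix $z>0$ and an index $j$ with $a_j\ne0$. Condition on $c$ and on the component of $b$ orthogonal to $a_j$. Then $b=b_0+\xi a_j$, where $\xi$ is Gaussian with standard deviation at least $\nu$.

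If $x_j^*>0$ at some value of $\xi$, then increasing $\xi$ increases $x_j^*$ by the same amount and preserves the dual solution. Thus the values of $\xi$ for which $0<x_j^*\le z$ lie in an interval of length $z$. This event has probability at most $z/(\nu\sqrt{2\pi})$. It cannot occur when $a_j=0$.

Likewise, if $s_j^*>0$, then increasing $c_j$ increases $s_j^*$ by the same amount. Adding the two probabilities gives

$$\Pr(t_j\le z)\le z/\nu. \tag{22}$$

Put $z_0=\theta\nu/(2n)$. The probability that some $t_j$ is less than $z_0$ is at most $\theta/2$. Moreover, by (22),

$$\mathbb E\sum_{j:\,t_j\ge z_0}\frac1{t_j}\le n\Big(\frac1\nu+\int_{1/\nu}^{1/z_0}\frac{d\xi}{\nu\xi}\Big)=\frac{\theta H_\theta}2.$$

Markov's inequality completes the proof. □

In this model, $M$ and $H$ need not be known. For $i=0,1,\dots$ and $k=0,\dots,i$, run the method of Theorem 2 with

$$M=2^k\nu,\qquad H=2^{i-k}n/\nu,\qquad T=\kappa^{1/3}.$$

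Abandon a run if it exceeds the bounds of that theorem. After a completed run, test whether $F$ is an optimal basis, and stop if it is.

**Theorem 4** *Let $A$ have full row rank and columns of norm at most one, and let $b$ and $c$ be perturbed as above. For every $0<\theta<1$, with probability at least $1-\theta$, either (1) has no solution or this procedure finds its exact solution using*

$$\tilde O(1)\ \text{factorizations},\qquad\tilde O(\bar\kappa^{1/3})\ \text{solves},\qquad\tilde O(\bar\kappa^{2/3})\ \text{rank-one modifications}.$$

*Here $\bar\kappa=nM_*/(\nu\theta)$ and $M_*=\max\{\nu,\|x^*\|_\infty,\|s^*\|_\infty\}$, and $\tilde O$ hides a fixed power of $\log\bar\kappa$.*

*Proof* For a solvable instance in the event of Lemma 5, one of the runs has $M_*\le M\le2M_*$ and $H_\theta\le H\le2H_\theta$. This run succeeds by Theorem 2. It is preceded by $O(\log^2\bar\kappa)$ runs, and in all of these runs $\kappa\le16M_*H_\theta=O(\bar\kappa\log\bar\kappa)$. Each optimality test needs one factorization of $A_FA_F^{\mathsf T}$ and two solves. □

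For some standard classes, $M_*$ is bounded in advance. Consider weighted fractional matching in an arbitrary hypergraph whose edges have between 1 and $k$ vertices, with $k$ fixed. Take $A=k^{-1/2}[A_0\ \ I]$, where $A_0$ is the incidence matrix. Let $\bar b=(1,\dots,1)$, $\|\bar c\|_\infty\le1$, and $\nu\le1/\log n$.

With probability tending to one, $0<b_i\le2$ and $|c_j|\le2$ for all $i$ and $j$. The LP is then solvable, and every feasible $x$ has $x_j\le2\sqrt k$. The identity columns give $\lambda_i^*\le2\sqrt k$. Every row meets a basic column, whose dual constraint is tight, so $\lambda_i^*\ge-2k^{3/2}$. Thus $M_*=O(k^2)$, and for fixed $\theta$ the problem is solved with $\tilde O((n/\nu)^{1/3})$ solves. If the vertex degrees are also bounded and $\nu=1/\log n$, the example following Theorem 3 applies as well.

The same proof covers the planted version of Todd's model [22,24] with a deterministic matrix. Choose any $A$ of full row rank, any basis $F^*$ and any $\lambda^*$. Let the $t_j$ be absolute values of standard Gaussian variables, and set $b=Ax^*$ and $c=A^{\mathsf T}\lambda^*+s^*$. Then (22) holds with $\nu=1$, and $\|t\|_\infty=O(\sqrt{\log(n/\theta)})$ with probability at least $1-\theta$. Hence $\tilde O((n/\theta)^{1/3})$ solves suffice with probability at least $1-2\theta$.

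Table 1 compares the resulting operation counts with those of barrier methods.

**Table 1** Upper bounds, up to logarithmic factors, when $\kappa=\tilde O(n)$ and $m$ is proportional to $n$

| Method | Factorizations | Solves | Rank-one modifications |
|---|---|---|---|
| Barrier [20,25] | $n^{1/2}$ | $n^{1/2}$ | none |
| Barrier with partial updating [23] | $1$ | $n^{1/2}$ | $n$ |
| Theorem 2, $T=\kappa^{1/2}$ | $1$ | $n^{1/2}$ | $n^{1/2}$ |
| Theorem 2, $T=\kappa^{1/3}$ | $1$ | $n^{1/3}$ | $n^{2/3}$ |

The improvement depends on the scaling of the solution. Our bounds are polynomial in $\kappa$, whereas barrier bounds depend on such quantities logarithmically, so the gain in solves disappears once $\kappa$ reaches $n^{3/2}$. The procedure does not detect infeasibility or unboundedness. Its constants have not been optimized, and we have neither analyzed rounding errors nor tested it numerically.
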